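# DUALITY THEOREMS FOR PROGRAMMING PROBLEMS WITH A SEMILINEAR EQUALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

Let $\Omega$ be a bounded domain in $R^N$ with smooth boundary, and let $\delta(x)$ be the distance from $x$ to $\partial\Omega$. Two cases will be treated together.

- *Elliptic case*: $N\ge2$, $Q=\Omega$ and $L=L'=-\Delta$.
- *Parabolic case* (periodic in time): $N\ge1$, $Q=\Omega\times(R/\mathbb Z)$, $L=\partial_t-\Delta$ and $L'=-\partial_t-\Delta$.

Denote by $K$ and $K'$ the inverses of $L$ and $L'$ under zero boundary values. Throughout the paper, $G:R\to R$ is **continuous, nondecreasing, bounded below and not constant**. We normalize $G(0)=0$, since a constant can be moved into the control $z$ below. Put

$$C_0=K(L^\infty(Q)),\qquad C_1=\{u\in L^1(Q)\,;\ G(u)\delta\in L^1(Q)\},\qquad Au=u-KG(u).$$

The relation $Au=Kz$ is the usual weak form (cf. [6]) of the equation

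$$Lu=G(u)+z\ \text{ in }Q,\qquad u=0\ \text{ on }\partial Q .$$

Let $f$ be a finite continuous convex function on $L^1(Q)$. We consider two classes of data.

(D. 1) $C=C_1$, the set $D\subset L^\infty(Q)$ is nonempty, convex and weak* compact, and $h$ is a finite, convex, weak* lower semicontinuous function on $D$.

(D. 2) $C=C_0$, $D=L^\infty(Q)$, $h(z)=\alpha\|z-b\|_1$ with $\alpha>0$ and $b\in L^\infty(Q)$, and $f$ is bounded below.

In (D. 1) the set $D$ may be a single point. In (D. 2) all states are bounded strong solutions. With $W=K'(L^\infty(Q))$, the program and its Lagrangian dual are:

(I) Find $M=\inf\{f(u)+h(z)\,;\ u\in C,\ z\in D,\ Au=Kz\}$.

(II) Find $\displaystyle M^*=\sup_{w\in W}\ \inf_{u\in C,\,z\in D}\Big\{f(u)+h(z)-\int_Q\big(uL'w-G(u)w-zw\big)\Big\}$.

These are the problems of M. Yamasaki [20] for the pairing $((y,w))=\int yL'w$ between $L^1(Q)$ and $W$, with $g(Kz)=-h(z)$. In particular $M^*\le M$.

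Extending the theory of R. T. Rockafellar [17] to nonlinear $A$, Yamasaki reduced the equality $M=M^*$ to two properties: convexity of the weak closure of an image set $E$, and normality. For nonlinear $A$, his test for convexity ([20], Theorem 5) covers inequality constraints, but not an equation such as ours. Our purpose is to determine exactly when the equation causes no duality gap.

Let $\Gamma$ be the fundamental solution of $L$. We call $G$ **supercritical** if for no $\varepsilon>0$ is $G(\varepsilon\Gamma)$ integrable near the origin. Explicitly, this means the following.

| Case | Condition |
|---|---|
| elliptic, $N\ge3$ | $\int_1^\infty G(s)s^{-1-N/(N-2)}ds=\infty$ |
| elliptic, $N=2$ | $\int_1^\infty G(s)e^{-as}ds=\infty$ for every $a>0$ |
| parabolic | $\int_1^\infty G(s)s^{-2-2/N}ds=\infty$ |

Our main result, contained in Theorems 3 and 5, is this:

> *Under the standing assumptions on $G$, and for each of the classes* (D. 1) *and* (D. 2), *the equality $M=M^*$ holds for all data if and only if $G$ is convex and supercritical.*

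No constraint qualification, smallness of the data or upper bound on the growth of $G$ is assumed. For $G(s)=s_+^p$ with $p\ge1$, the condition is $N\ge3$ and $p\ge N/(N-2)$ in the elliptic case, and $p\ge1+2/N$ in the parabolic case. For $G(s)=e^s-1$ it holds in every case except the elliptic one with $N=2$. We do not treat initial value problems, or attainment of the supremum in (II).

Control problems for such equations were studied by J.-L. Lions [11]. Exact duality for nonconvex programs with finitely many integral constraints follows from Lyapunov's theorem [2]. For semilinear equations, the closest duality result known to us is that of P. Baras and M. Pierre [3], who characterized solvability for convex $G$ by a dual inequality. Their approach uses the solution lying below a given supersolution, and this comparison controls only objectives which increase with $u$. In [1], global optimality is certified when the adjoint state is small. Y. Brenier [5] and D. Vorotnikov [18] related Lagrangian duals of fluid equations to relaxed problems.

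Supercritical growth is familiar as the obstruction to Dirac data [4], [7]. For the opposite sign of $G$ it produces a loss of mass in limits [12] and a loss of lower semicontinuity in control problems [15]. For certain ranges of powers, solutions with prescribed singular sets were built from radial singular solutions in [8], [13] and [14]. F. Pacard [14] also found sequences of solutions which converge weakly but not strongly.

We prove that, for every convex supercritical $G$, the solutions are dense among the supersolutions (Theorem 2). The outer scheme, which removes a fixed fraction of a defect and then applies Baire's theorem, is borrowed from convex integration (cf. [10]). The main step is the local construction in § 4. A general $G$ has no scaling, and for rapidly growing $G$ a single round peak may absorb only a vanishing fraction of the defect. We therefore cut off the peak by a one-dimensional solution placed along a flat disc.

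## § 2. Preliminaries

Function spaces and integrals refer to $Q$ unless otherwise indicated. The linear facts in the next two paragraphs are standard; see [9] and [16].

Let $\varphi>0$ be the first Dirichlet eigenfunction of $\Omega$, let $\lambda$ be its eigenvalue, and put $\zeta=K1=K'1$. Both $\varphi$ and $\zeta$ are independent of $t$ and comparable to $\delta$. We have $K=\int_0^\infty e^{-sL}ds$, where $(e^{-sL}y)(t)=e^{s\Delta}y(t-s)$ in the parabolic case. The operator $K$ is positive. It extends to measures with $\int\delta\,d|\mu|<\infty$, and $((K\mu,w))=\int w\,d\mu$. By the $L^q$ estimates, the maps $z\mapsto Kz/\delta$ and $z\mapsto K'z/\delta$ are compact from $L^q$ to $L^\infty$ for large $q$. The elements of $C_0$ and $W$ are continuous on $\bar Q$ and Lipschitz in $x$.

Let $R_s$ be the Dirichlet heat semigroup of $Q$, with generator $\Delta+\partial_t^2$ in the parabolic case. It is symmetric, has a positive kernel, and commutes with $K$ and $K'$. It satisfies $R_s1\le1$ and $R_s\varphi=e^{-\lambda s}\varphi$, and it sends the above measures to smooth functions on $\bar Q$ which vanish on $\partial Q$. If $G$ is convex, Jensen's inequality and $G(0)=0$ give

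$$G(R_su)\le R_sG(u)\qquad(u\in C_1).\tag{1}$$

We introduce the closed convex cone

$$P=\{y\in L^1\,;\ ((y,w))\ge0\text{ for all }w\in W\text{ with }w\ge0\}.$$

Its elements are nonnegative, and it contains $K\mu$ for $\mu\ge0$.

**Proposition 1.** (a) *There is a constant $c$ such that $\|y\|_1\le c\int y\varphi$ for all $y\in P$.*

(b) *Bounded subsets of $P$ are relatively compact in $L^1$.*

(c) *If $y\in P$ and $y\ne0$, then $y\ge c_y\varphi$ for some $c_y>0$, and $LR_sy>0$ in $Q$ for all $s>0$.*

Proof. Assertion (a) follows from $\|y\|_1=((y,\zeta))$ and the comparability of $\zeta$ and $\varphi$.

For $\psi\in L^\infty$ and $y\in P$ we have $|\int y\psi|\le\|K'\psi/\zeta\|_\infty\|y\|_1$. The unit ball of $L^\infty$ is totally bounded for the norm $\|K'\psi/\zeta\|_\infty$. Hence (b) follows from Ascoli's theorem.

For $\psi\ge0$, test $y$ with $K'(\psi-e^{-sL'}\psi)=\int_0^se^{-rL'}\psi\,dr\ge0$. This gives $y\ge e^{-sL}y$. For $1\le s\le2$ the heat kernel of $\Omega$ is at least a positive constant times $\varphi(x)\varphi(x')$. Averaging over these $s$ gives $y\ge c_y\varphi$. Next, $\int\psi LR_sy=((y,R_s\psi))\ge0$ for nonnegative $\psi\in C_c^\infty(Q)$. Thus $LR_sy$ is nonnegative, and it is not zero because $R_sy\neq0$. Consequently $LR_sy=R_{s/2}LR_{s/2}y>0$. ∎

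Supersolutions will be glued by the following classical principle.

**Proposition 2.** *Let $v$ be continuous and $j$ be bounded and measurable in an open set $O$. Suppose that near each point of $O$ there is a continuous function $v'\ge v$ which equals $v$ at that point and satisfies $Lv'\ge j$. Then $Lv\ge j$ in $O$, in the sense of distributions.*

Proof. By subtracting a potential of $j$ we may assume $j=0$. At each point, $v$ inherits from $v'$ the super-mean-value inequality on small balls, or on small heat balls [19]. So $v$ is superharmonic, or supercaloric. ∎

**Lemma 1.** *Let $u_n\in C_1$ and $Au_n-e_n\in P$, where $u_n\to u$ and $e_n\to e$ in $L^1$. Then $u\in C_1$, $Au-e\in P$ and*

$$\|Au-e\|_1\ge\limsup\|Au_n-e_n\|_1 .$$

Proof. Fix $i>0$. The functions $u_n-K\min(G(u_n),i)-e_n$ belong to $P$ and dominate $Au_n-e_n$. They converge in $L^1$ to $u-K\min(G(u),i)-e$, which therefore belongs to $P$ and has norm at least the above upper limit. In particular $\int\min(G(u),i)\zeta\le\int(u-e)$. Let $i\to\infty$ and use monotone convergence. ∎

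## § 3. The relaxed problem

Put $\tilde D=D$ under (D. 1). Under (D. 2), let $\tilde D$ be the space of finite signed measures on $Q$, and extend $h$ by means of the total variation norm. For $e\in L^1$ define

$$F(e)=\inf\{f(u)+h(z)\,;\ u\in C_1,\ z\in\tilde D,\ Au-Kz-e\in P\}.$$

Thus $F(0)$ is the value obtained when the equation is relaxed to an inequality.

**Theorem 1.** *Assume that $G$ is convex and $G(s)/s\to\infty$ as $s\to\infty$. Then $F$ is proper, convex and lower semicontinuous, and the infimum defining it is attained when finite. Moreover $F(0)\le M^*$, even if* (II) *is restricted to $w\ge0$.*

Proof. The function $F$ is convex because $G$ is convex and $K$ maps nonnegative functions into $P$. It is clearly not identically $\infty$.

Let $e_n\to e$, and let $(u_n,z_n)$ be admissible for $e_n$ with $f(u_n)+h(z_n)$ bounded above. In both classes the $z_n$ are bounded as measures. Along a subsequence they converge weak* to some $z\in\tilde D$ with $h(z)\le\liminf h(z_n)$. By Proposition 1(b), $Kz_n\to Kz$ in $L^1$.

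Put $\beta_0=-\inf G$ and

$$Y_n=u_n+\beta_0\zeta-Kz_n-e_n=K(G(u_n)+\beta_0)+(Au_n-Kz_n-e_n)\in P.$$

Since $G(s)+\beta_0\ge2\lambda s-\text{const}$, we have

$$\int Y_n\varphi\ge\lambda^{-1}\int(G(u_n)+\beta_0)\varphi\ge2\int Y_n\varphi-\text{const}.$$

By Proposition 1(a) and (b), a subsequence of $Y_n$ converges in $L^1$, and hence so does $u_n$, say to $u$. By Lemma 1 the pair $(u,z)$ is admissible for $e$. Its value is at most the lower limit of the values along the subsequence. This proves lower semicontinuity, attainment and $F>-\infty$.

The Fenchel–Moreau theorem now gives

$$F(0)=\sup_{w\in W}\inf_{e\in L^1}\{F(e)-((e,w))\}.$$

Since $F(e-y)\le F(e)$ for $y\in P$, the infimum is $-\infty$ unless $w\ge0$. Taking $e=Au-Kz$ with $u\in C$ and $z\in D$ shows that it never exceeds the infimum in (II). ∎

## § 4. Removal of the defect

In this section $G$ is convex and supercritical, and $b\in L^\infty$ is fixed. Since $\Gamma$ is locally integrable, $G(s)/s\to\infty$. Put

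$$S_b=\{u\in C_1\,;\ Au-Kb\in P\}.$$

This set of *supersolutions* is convex, and it is closed in $L^1$ by Lemma 1. We call $u\in S_b$ *regular, with defect $d$*, if $u$ is bounded and $Au-Kb=Kd$ for some nonnegative $d\in C(\bar Q)$.

**Lemma 2.** *Let $u\in S_b$ and $y=Au-Kb\ne0$. Then $u$ is the $L^1$ limit of regular $u_n\in S_b$ whose defects $d_n$ are positive in $Q$. If $u$ is bounded and $y=K\nu$ for a finite measure $\nu\ge0$, then also $\int G(u_n)\to\int G(u)$ and $\limsup\int d_n\le\nu(Q)$.*

Proof. For $0<\sigma<1$ and $s>0$ put

$$u'=R_s(u-\sigma y)+K(b-R_sb)=K(R_sG(u)+b)+(1-\sigma)R_sy .$$

We have $R_sy\ge c_ye^{-\lambda s}\varphi$, while $K(b-R_sb)/\varphi\to0$ uniformly as $s\to0$. Hence $u'\le R_su$ when $s$ is small, depending on $\sigma$. By (1), the function $u'$ is then regular with defect

$$R_sG(u)-G(u')+(1-\sigma)LR_sy>0.$$

Let $\sigma$ and $s$ tend to $0$ subject to this restriction. Under the additional hypothesis, the functions $u'$ are uniformly bounded, and $LR_sy=R_s\nu$ has integral at most $\nu(Q)$. The last assertion follows. ∎

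Put

$$H=G+1+\|b\|_\infty-\inf G .$$

This function is positive, convex and nondecreasing. For $T\in R$ let $\Psi_T$ be the solution on $[0,\infty)$ of

$$\Psi''=-H(\Psi),\qquad\Psi(0)=T,\qquad\Psi'(0)=0 .$$

It is concave and decreasing, and it depends continuously on $T$ together with its derivative. By a *disc* we mean a closed ball $\Sigma$ about the origin in the hyperplane $x_N=0$, and $|\Sigma|$ is its $(N-1)$-dimensional measure. For $N=1$ we take $\Sigma=\{0\}$ and $|\Sigma|=1$.

**Lemma 3.** *The function $\Pi(x)=\Psi_T(\operatorname{dist}(x,\Sigma))$ satisfies $-\Delta\Pi\ge H(\Pi)$ in $R^N$. For $0<s\le s'$,*

$$\int_{\Sigma\times[-s,s]}H(\Pi)\,dx\ \ge\ 2|\Sigma|\,\frac{s}{s'}\,|\Psi_T'(s')| .$$

Proof. Since $\Pi$ is concave, the singular part of $\Delta\Pi$ is nonpositive. The distance $\varrho$ to $\Sigma$ is convex, and off $\Sigma$ it is locally $C^{1,1}$ with $|\nabla\varrho|=1$. Hence, almost everywhere,

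$$-\Delta\Pi=H(\Pi)-\Psi_T'(\varrho)\Delta\varrho\ge H(\Pi).$$

The integral in question equals $2|\Sigma||\Psi_T'(s)|$, and $|\Psi_T'(s)|=\int_0^sH(\Psi_T)$ is concave in $s$. ∎

A *cell of size $\ell$* is a ball of radius $\ell$ in the elliptic case. In the parabolic case it is the product of such a ball with a time interval of length $\ell^2$. Cells are assumed relatively compact in $Q$.

**Lemma 4.** *There is $\theta>0$, depending only on $N$, with the following property. Let $u$ be regular with defect $d$, and let $\gamma,\varepsilon>0$. For every sufficiently small cell $B$ on which $d\ge\gamma$, there is a bounded function $v\ge u$, equal to $u$ outside $B$, such that*

$$Lv\ge G(v)+b\ \text{ in }Q,\qquad\int(v-u)\le\varepsilon|B|,\qquad\int(G(v)-G(u))\ge\theta\gamma|B| .$$

Proof. Put $k=1+\|u\|_\infty$. The letters $c,c_0$ denote positive constants depending only on $N$, and $c$ may change from line to line. The symbol $o(\cdot)$ refers to $\ell\to0$, uniformly in the position of the cell.

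In each case we take $m$ to be a fixed multiple of $\gamma|B|$. We construct a supersolution $v\ge u$ and a set $B'\subset B$ such that

$$\int(v-u)=o(m),\qquad|B'|=o(m),\qquad\int_{B'}H(v)\ge cm .\tag{2}$$

This suffices, because $G(v)-G(u)\ge\max(0,H(v)-H(k))$.

***The elliptic case.*** Let $B=\{|x|<\ell\}$, let $\omega$ be the area of the unit sphere, and put $m=\gamma|B|/8$. We regard $\Gamma$ as a function of $r=|x|$, so that $\Gamma'=-1/(\omega r^{N-1})$.

*Outer part.* Let $\Theta$ be the radial function which vanishes for $r\ge\ell$ and satisfies

$$-\omega r^{N-1}\Theta'(r)=4m\big(1-(r/\ell)^N\big)\qquad(0<r\le\ell).$$

Then $\Theta\ge0$, $-\Delta\Theta=-(\gamma/2)1_B$ off the origin, and $\int\Theta=O(m\ell^2)$. For $\rho=m^{1/(N-3/2)}$ we have

$$\rho=o(\ell),\qquad\rho^{N-1}=o(m),\qquad\Theta(\rho/4)=o(1).$$

So for small $\ell$ the function $U=u+\Theta$ satisfies $-\Delta U\ge G(U)+b$ in $\Omega\cap\{|x|>\rho/2\}$.

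*Middle part.* Let $V$ be the radial solution of $-\Delta V=H(V)$ with

$$V(\rho)=\max_{|x|\le\rho}u+\Theta(\rho),\qquad\mu(\rho)=m,\quad\text{where }\mu(r)=-\omega r^{N-1}V'(r).$$

Thus $\mu(r)=m-\int_{r<|x|<\rho}H(V)$. Continue $V$ inward as long as $\mu\ge m/2$. On this range

$$\tfrac m2\big(\Gamma(r)-\Gamma(\rho)\big)\le V(r)-V(\rho)\le m\big(\Gamma(r)-\Gamma(\rho)\big)\le\tfrac13\big(\Theta(r)-\Theta(\rho)\big).\tag{3}$$

The upper bound excludes blow-up at a positive radius. If the range extended to $0$, we would have $V\ge m\Gamma/4$ near the origin with $H(V)$ integrable, contrary to supercriticality. Hence $\mu(r_0)=m/2$ for some $r_0>0$.

By (3), $V\le k$ as long as $r\ge\rho/4$. Since $\rho^N=o(m)$, it follows that $r_0<\rho/4$ and $\mu(\rho/4)\ge7m/8$. We have $V\ge U$ on $|x|=\rho$. On $|x|=\rho/2$, (3) and the Lipschitz continuity of $u$ give

$$U-V\ge cm\rho^{2-N}-O(\rho)>0 .$$

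*Inner part.* Put $\sigma(r)=m/(2^{N+2}\omega r^{N-1})$ and consider the condition

$$|\Psi'_{V(r)}(2r)|\le\sigma(r).\tag{4}$$

It is strict at $r=\rho/4$, where the left side is at most $H(k)\rho/2$. From now on let $r$ be the largest number in $[r_0,\rho/4]$ at which equality holds, or $r=r_0$ if there is none. Then (4) holds at $r$. Write $\Psi=\Psi_{V(r)}$. On $[r,2r]$ we have $-V'\ge4\sigma(r)$, and therefore

$$V(r+s)\le\Psi(2s)\le\Psi(s)\qquad(0\le s\le r).\tag{5}$$

Let $\Pi$ be given by Lemma 3 with $T=V(r)$ and the disc of radius $r/2$. Then $\Pi\le V$ on $|x|=r$, and $\Pi\ge V(2r)$ on $|x|\le2r$. Define

$$v=\begin{cases}\Pi,&|x|\le r,\\ \min(\Pi,V),&r\le|x|\le2r,\\ V,&2r\le|x|\le\rho/2,\\ \min(V,U),&\rho/2\le|x|\le\rho,\\ U,&|x|\ge\rho .\end{cases}$$

This function is continuous, $v\ge u$, and $-\Delta v\ge G(v)+b$ by Proposition 2. Take $B'=\{|x|<\rho\}$. By (3), $v\le k+\Theta$ on $B'$, so the first two assertions of (2) hold.

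If equality holds in (4), Lemma 3 gives

$$\int_{\Sigma\times[-r/2,r/2]}H(v)\ge\tfrac12|\Sigma|\sigma(r)=cm .$$

Otherwise $r=r_0$. Then (4) and (5) give

$$\int_{r<|x|<2r}H(V)\le\omega(2r)^{N-1}|\Psi'(r)|\le m/8,$$

so that $\mu(2r)\le5m/8$. The integral of $H(v)$ over $2r<|x|<\rho/2$ is then $\mu(\rho/2)-\mu(2r)\ge m/4$. This proves (2).

***The parabolic case.*** Let $B=\{|x|<\ell,\ 0<t<\ell^2\}$. Dropping a constant factor, write $\Gamma=t^{-N/2}e^{-|x|^2/4t}$. Let $\chi$ be the parabolic rescaling of a fixed smooth cutoff, with $0\le\chi\le1$, equal to $1$ near the origin and to $0$ near the top and the side of $B$. Then $|L(\chi\Gamma)|\le c_0\ell^{-N-2}$ in $B$. Put $m=\gamma\ell^{N+2}/(2c_0)$. Since $m^{2/N}=o(\ell^2)$, we have $\chi=1$ on $\{m\Gamma>1\}$ for small $\ell$.

*Choice of a level.* For $T>0$ put

$$\tau=\tau(T)=\Big(\frac m{4T}\Big)^{2/N},\qquad q(x,t)=\frac{|x|^2+2N(t-\tau)}{\tau}.$$

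Then $Lq=0$ and $m\Gamma(x,t)=4T\,\Gamma(x/\sqrt\tau,t/\tau)$. Hence there are $a\in(0,1)$ and $\Lambda>2$, depending only on $N$, such that for $t\ge\tau$

$$m\Gamma\ge2T\ \text{ if }q\le3a^2,\qquad2m\Gamma\le T/4\ \text{ if }q\ge\Lambda^2.\tag{6}$$

Let $0<\eta\le a^2/(4\Lambda^2)$ be a constant to be fixed below, depending only on $N$. Write $T'=(1-\eta)T$, and consider the conditions

$$\Psi_T(\Lambda\sqrt\tau)\ge T',\tag{7}$$

$$m^{2/N}\int_1^{T/4}H(s)s^{-2-2/N}ds\le\eta.\tag{8}$$

For small $\ell$ both are strict at $T=4k$. By supercriticality, (8) fails for large $T$. Fix the smallest $T\ge4k$ at which one of them is an equality. Both hold at this $T$. By (7), $\Psi_T''\le-H(T')$ on $[0,\Lambda\sqrt\tau]$, whence

$$\tau H(T')\le\eta T.\tag{9}$$

*Outer part.* Put $Y(t)=4mt^{-N/2}$ and $Y_1=\min(Y,T')$. Let $l$ be the Lipschitz constant of $G$ on $[-k,2k]$, and set

$$\kappa(t)=l+3\,\frac{H(Y_1(t))}{Y_1(t)}\,1_{\{Y(t)\ge1\}} .$$

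We claim that

$$G(\min(u+s,T'))-G(u)\le\kappa(t)s\qquad(0\le s\le Y(t)/2).\tag{10}$$

This is clear for $s\le k$. For $s>k$, put $s_1=\min(2s,T')\le Y_1$. By monotonicity and convexity, the left side is at most

$$G(s_1)-G(-k)\le(s_1+k)\frac{G(Y_1)-G(-k)}{Y_1+k}\le3s\frac{H(Y_1)}{Y_1},$$

which proves (10).

Split the integral of $\kappa$ at $t=64^{2/N}\tau$, where $Y=T/4$. Use (9) before this time, and use (8) with the variable $Y$ after it. We obtain

$$\int_\tau^{\ell^2}\kappa\,dt\le l\ell^2+c\eta,$$

with $c$ independent of $\eta$. Fix $\eta$ so that $c\eta<\log2$. For small $\ell$, the function $\mu(t)=m\exp\int_\tau^t\kappa$ then lies between $m$ and $2m$ on $[\tau,\ell^2]$. By (10) and $d\ge\gamma$, the function $U=u+\mu\chi\Gamma$ satisfies

$$LU\ge G(\min(U,T'))+b\qquad\text{in }B\cap\{t>\tau\}.\tag{11}$$

*Inner part.* Let $\Pi$ be given by Lemma 3 with our $T$ and the disc of radius $a\sqrt\tau/2$. Put

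$$\Pi_1=\Pi-\frac{T}{4\Lambda^2}(q-a^2)_+ .$$

Since $(q-a^2)_+$ is subcaloric, $L\Pi_1\ge H(\Pi)\ge H(\Pi_1)$. In $B\cap\{t\ge\tau\}$ let $v=\min(U,\Pi_1)$ where $q<\Lambda^2$, and $v=U$ where $q\ge\Lambda^2$. Let $v=u$ elsewhere.

For small $\ell$ we have $\chi=1$ on $\{t\ge\tau,\ q\le\Lambda^2\}$. For $t\ge\tau$, (6) and (7) give the following.

- We have $\Pi_1\ge T/2$ where $q\le\Lambda^2$, and $U\le T/2$ where $q\ge\Lambda^2$. So $v$ is continuous for $t\ge\tau$, and $v\ge\min(U,T/2)\ge u$.
- We have $v=\Pi_1<U$ where $q\le3a^2$.
- We have $v\le T'$ where $q\ge2a^2$.

Thus $v\le\min(U,T')$ near every point at which $v=U$. By (11) and Proposition 2, $Lv\ge G(v)+b$ in $B\cap\{t>\tau\}$. At $t=\tau$ the function $v$ jumps upward, which adds a nonnegative measure to $Lv$. So the inequality holds in $Q$.

Take $B'=\{t>\tau,\ m\Gamma>1\}$. Then $|B'|\le cm^{1+2/N}$ and $\int(v-u)\le cm\ell^2$. It remains to prove the last assertion of (2).

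Suppose that equality holds in (7). Then $|\Psi_T'(\Lambda\sqrt\tau)|\ge\eta T/(\Lambda\sqrt\tau)$. On the subset

$$\Sigma\times\Big[-\frac{a\sqrt\tau}2,\frac{a\sqrt\tau}2\Big]\times\Big(\tau,\ \tau+\frac{a^2\tau}{4N}\Big)$$

of $B'$ we have $q\le a^2$, and hence $v=\Pi$. By Lemma 3, the integral of $H(v)$ over this set is at least $cT\tau^{N/2}=cm/4$.

Suppose that equality holds in (8). For $k\le s\le T/4$, the set $B'\cap\{v>s\}$ contains $\{t>\tau(s),\ m\Gamma>2s\}$. By scaling, the latter set has measure $c(m/s)^{1+2/N}$. An integration by parts gives

$$\int_{B'}H(v)\ge cm^{1+2/N}\int_k^{T/4}H'(s)s^{-1-2/N}ds\ge cm\,(\eta-o(1)).$$

This proves (2) and the lemma. ∎

Suppose that a bounded function $v$ differs from a regular $u$ only on a compact subset of $Q$, and that $\nu=Lv-G(v)-b\ge0$. Then $L(v-u)$ is a compactly supported measure of total mass zero, and its potential is $v-u$. Therefore

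$$v\in S_b,\qquad Av-Kb=K\nu,\qquad\nu(Q)+\int G(v)=\int(d+G(u)).\tag{12}$$

**Proposition 3.** *Let $u\in S_b$ be regular with defect $d$, and let $\varepsilon>0$. Then there is a regular $v\in S_b$, with defect $d'$, such that*

$$\|v-u\|_1<\varepsilon,\qquad\int d'<\varepsilon,\qquad\int(d'+G(v))<\int(d+G(u))+\varepsilon .$$

Proof. We may assume $d\ne0$. Choose finitely many disjoint open sets $O_i\subset Q$ and numbers $\gamma_i>0$ such that $d\ge\gamma_i$ on $O_i$ and $\sum\gamma_i|O_i|>\frac12\int d$. Fill each $O_i$, up to a set of small measure, by finitely many small cells with disjoint closures. Apply Lemma 4 in every cell.

By (12) we obtain a bounded supersolution, arbitrarily near $u$ in $L^1$, with $\nu(Q)\le(1-\theta/2)\int d$. If $\nu=0$, it is regular. Otherwise Lemma 2 replaces it by a regular one, arbitrarily near, whose defect has integral at most $(1-\theta/4)\int d$. The quantity $\int(d+G(u))$ increases by an arbitrarily small amount in this step. Finitely many repetitions prove the proposition. ∎

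## § 5. Duality theorems

We begin with the density of solutions.

**Theorem 2.** *Let $G$ be convex and supercritical, and let $b\in L^\infty$. Then the solutions of $Au=Kb$ form a dense $G_\delta$ subset of $S_b$ in the $L^1$ topology. If some element of $S_b$ is not a solution, then the solutions which are essentially unbounded on every nonempty open subset of $Q$ are also dense in $S_b$.*

Proof. The sets

$$\mathcal O_n=\{u\in S_b\,;\ \|Au-Kb\|_1<1/n\}$$

are open in the complete metric space $S_b$ by Lemma 1. They are dense by Lemma 2 and Proposition 3. Baire's theorem gives the first assertion.

Suppose that $S_b$ contains a non-solution. Taking convex combinations with it and using Lemma 2, we see that the regular supersolutions with positive defect are dense. For a nonempty open set $O\subset Q$ and an integer $i$, the set $\{u\in S_b\,;\ u\le i\text{ a.e. in }O\}$ is closed.

This set has no interior. Indeed, apply Lemma 4 to a regular $u$ with positive defect, in a cell $B\subset O$. If $v\le i$ on $B$, then $\theta\gamma$ is at most $\varepsilon$ times the Lipschitz constant of $G$ on $(-\infty,i]$, which is false for small $\varepsilon$. Apply Baire's theorem again, with $O$ running through a countable base. ∎

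For example, both assertions apply to $-\Delta u=\Lambda e^u$ when $N\ge3$ and $\Lambda>0$ is smaller than some parameter for which a classical solution exists.

**Theorem 3.** *Let $G$ be convex and supercritical. Under* (D. 1) *or* (D. 2),

$$M=M^*=F(0),$$

*the value $\infty$ being allowed. The supremum in* (II) *may be restricted to $w\ge0$, for which the inner problem is convex.*

Proof. By Theorem 1 and $M^*\le M$, it suffices to prove $M\le F(0)$. Let $u\in C_1$, $z\in\tilde D$ and $y=Au-Kz\in P$.

Under (D. 1), Theorem 2 gives $u_n\to u$ with $Au_n=Kz$. Hence $M\le f(u)+h(z)$.

Under (D. 2), it follows from (1) that $R_su$ is a regular element of $S_{R_sz}$, with defect $R_sG(u)-G(R_su)+LR_sy$. Proposition 3 gives $v_n\in C_0$ and bounded $d_n$ such that

$$Av_n=K(R_sz+d_n),\qquad\|v_n-R_su\|_1\to0,\qquad\|d_n\|_1\to0 .$$

Therefore

$$M\le f(R_su)+\alpha\|R_sz-b\|_1\le f(R_su)+h(z)+\alpha\|R_sb-b\|_1 .$$

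Letting $s\to0$ gives $M\le f(u)+h(z)$ again. ∎

The usual tracking functionals are not continuous on $L^1$. They are covered when $G$ grows faster than they do.

**Theorem 4.** *Let $G$ be convex and supercritical. Let $1<q<\infty$ and $u_0\in L^q$, and assume that $s^q/G(s)\to0$ as $s\to\infty$. Then Theorem 3 remains true for $f(u)=\|u-u_0\|_q^q$, with $C$ replaced by $C\cap L^q$.*

Proof. Extended by $\infty$, the function $f$ is nonnegative, convex and lower semicontinuous on $L^1$. This is enough for the proof of Theorem 1. It remains to carry out the approximations of Theorem 3 in $L^q$.

For $u\in L^q$ we have $R_su\to u$ in $L^q$. The approximations of Lemma 2 also converge in $L^q$, since $0\le y\le u+\text{const}$. Moreover, the elements of a fixed $S_b$ are uniformly bounded below. Hence an $L^1$-convergent sequence in $S_b$ converges in $L^q$ whenever the integrals of $G$ along it are bounded. With the last inequality of Proposition 3, this settles (D. 2).

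For (D. 1), it remains to approximate a regular $u\in S_b$, with defect $d$, by solutions $v$ satisfying a fixed bound on $\int G(v)$. Apply Proposition 3 repeatedly to obtain regular $v_n\in\mathcal O_n$, with defects $d_n$, such that

$$\int(d_n+G(v_n))<\int(d+G(u))+1 .$$

After choosing $v_n$, fix a closed ball of $S_b$ about it which lies in $\mathcal O_n$. Take the later steps so small that the sequence stays in this ball and converges. The limit $v$ is a solution, and it can be made arbitrarily near $u$ in $L^1$. Fatou's lemma gives $\int G(v)\le\int(d+G(u))+1$. ∎

For the converse we need a rigidity lemma.

**Lemma 5.** *Let $u_n\in C_1$ and $Au_n=Kz_n$, where $u_n\to u$ and $z_n\to b$ in $L^1$, with $u\in C_c^\infty(Q)$ and $b\in L^\infty$. Then $Lu\ge G(u)+b$. If $G$ is convex and not supercritical, equality holds.*

Proof. The inequality follows from Lemma 1. Suppose that $G$ is convex, and choose $\varepsilon>0$ such that $G(2\varepsilon\Gamma)$ is integrable near the origin.

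With $H$ defined as in § 4, put $\mu_n=H(u_n)+|z_n-b|$. These functions are positive and dominate $Lu_n$. Since $G(u_n)=Lu_n-z_n$, they converge as distributions to a bounded function. So every point of $Q$ has a small neighborhood $O$ such that $\Gamma\ge0$ on $O-O$ and $\int_O\mu_n\le\varepsilon$ for large $n$.

The functions $u_n-\Gamma*(1_OLu_n)$ are annihilated by $L$ in $O$ and are bounded in $L^1(O)$. On a smaller neighborhood $O'$ they are therefore bounded by a constant $c>0$. Let $\pi_n$ be the probability measure proportional to $1_O\mu_n$. Jensen's inequality gives

$$G(u_n)\le G(c+\varepsilon\Gamma*\pi_n)\le G(c+\varepsilon\Gamma)*\pi_n\qquad\text{on }O'.$$

Now $G(c+\varepsilon\Gamma)\le G(2c)+G(2\varepsilon\Gamma)$ is integrable on $O-O$, and averages of translates of one integrable function are uniformly integrable. By Vitali's theorem, $G(u_n)\to G(u)$ in $L^1(O')$. Thus the equation passes to the limit. ∎

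**Theorem 5.** *Assume that $G$ is not convex or not supercritical. Then each of the classes* (D. 1) *and* (D. 2) *contains data for which $0=M^*<M<\infty$.*

Proof. For $s_1<s_2$ write $\bar s=(s_1+s_2)/2$ and $\bar G=(G(s_1)+G(s_2))/2$. If $G$ is not convex, choose $s_1,s_2$ with $G(\bar s)>\bar G$. If $G$ is convex, choose them with $G(\bar s)<\bar G$. This is possible because the standing assumptions exclude affine $G$.

Take $u_1,u_2\in C_c^\infty(Q)$ such that $(u_1,u_2)=(s_1,s_2)$ on one nonempty open set $O_1$, and $(u_1,u_2)=(s_2,s_1)$ on another, $O_2$. Put

$$z_i=Lu_i-G(u_i),\qquad b=\tfrac12(z_1+z_2),\qquad h(z)=\|z-b\|_1 .$$

Let $f$ be the $L^1$ distance to the segment $[u_1,u_2]$. Under (D. 1) take $D=[z_1,z_2]$. The pair $(u_1,z_1)$ is feasible, so $0\le M<\infty$. For every $w$, the expression in braces in (II) has mean value $0$ over the two pairs $(u_1,b)$ and $(u_2,b)$. Hence $M^*\le0$, and $w=0$ gives $M^*=0$.

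Suppose that $M=0$. A minimizing sequence has a subsequence to which Lemma 5 applies, with limit $u\in[u_1,u_2]$. On $O_1$ and $O_2$ the function $u$ takes constant values whose mean is $\bar s$. On these sets $Lu=0$ and $b=-\bar G$.

If $G$ is not convex, Lemma 5 gives $G(u)\le\bar G$ on both sets. This fails on the set where $u\ge\bar s$. If $G$ is convex, Lemma 5 gives $G(u)=\bar G$ on both sets. This fails on the set where $u\le\bar s$. Therefore $M>0$. ∎

## § 6. Normality condition

We finally place Theorem 3 in the theory of [20]. Under (D. 1), the image set of that paper is

$$E=\{(Au-Kz,\ r+f(u)+h(z))\,;\ u\in C_1,\ z\in D,\ r\ge0\}\subset L^1\times R .$$

Let $\bar E$ be its weak closure. Problem (I) is *normal* if $\bar E\cap(\{0\}\times R)$ is the closure of $E\cap(\{0\}\times R)$.

**Proposition 4.** *Let $G$ be convex and supercritical. Under* (D. 1), *the set $\bar E$ is the epigraph of $F$, hence convex, and problem* (I) *is normal. For some data, $E$ is neither convex nor closed.*

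Proof. By Theorem 1 the epigraph of $F$ is weakly closed, and it contains $E$. Conversely, let $Au-Kz-e\in P$ and put $b_s=LR_s(Kz+e)$. By (1), $R_su\in S_{b_s}$. Theorem 2 gives $v_s$ with $Av_s=R_s(Kz+e)$ and $\|v_s-R_su\|_1<s$. As $s\to0$,

$$(Av_s-Kz,\ f(v_s)+h(z))\to(e,\ f(u)+h(z)).$$

This identifies $\bar E$. Normality follows from $M=F(0)$.

For the last assertion, use the data constructed for convex $G$ in the proof of Theorem 5. The two points $(Au_i-Kb,0)$ belong to $E$. Their midpoint $(0,0)$ belongs to $\bar E$. It does not belong to $E$, because no element of $[u_1,u_2]$ solves $Au=Kb$. ∎

Thus the hypotheses of Theorems 3 and 4 of [20] can fail here, although the weaker geometric conditions of § 5 of that paper always hold.

The unbounded states admitted in (D. 1) cannot be discarded. In the elliptic case let $\Omega$ be a ball, $N\ge3$, and $G(s)=s_+^p$ with $p\ge(N+2)/(N-2)$. Take $D=\{0\}$, $h=0$ and $f(u)=-\int u$. By Pohozaev's identity [16], the only bounded feasible state is $0$. Small positive multiples of $\varphi$ belong to $S_0$, however, so that $M=M^*<0$.
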